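# Relative Trajectory Balance reaches only integer powers of the prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Trajectory Balance (RTB) was recently shown to coincide with Trust-PCL, a method for KL-regularized Reinforcement Learning (RL), without any correction of the reward. The resulting sampler tilts the marginal distribution of a prior, although this marginal is never evaluated. We determine how far this property extends when the target involves another function of one or several prior marginals, as in tempering or guidance. We allow any auxiliary decision process and any reward correction computed from a limited number of queries to the priors, and we find the exact asymptotic minimax error in total variation. Among powers of the marginal, RTB reaches only those whose exponent is a nonnegative integer. Every other exponent requires exponentially many queries per episode. KL-regularized RL with stochastic transitions is strictly more expressive: one coin flip makes every nonnegative exponent exact. A second sharp lower bound shows that negative exponents remain out of reach for rewards of moderate size.

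## 1 Introduction

Fine-tuning a generative model is often described as sampling from a pretrained prior, tilted by an energy. KL-regularized RL solves this problem using only the transition probabilities of the prior (Korbak et al., 2022). This matters for diffusion models and models with latent reasoning, where the probability of an output is an intractable sum over trajectories. Many applications, however, call for other functions of this probability: powers for sharpening (Wang et al., 2026), products for composition (Du et al., 2023), and ratios for guidance (Ho and Salimans, 2022). When each output has a single trajectory, powers can be written as optima of KL-regularized RL (Tomihari and Sato, 2026). With many trajectories per output, the literature on Generative Flow Networks (GFlowNets) covers two exponents. Trajectory Balance (Malkin et al., 2022) has exponent zero, and is an RL objective after a reward correction (Tiapkin et al., 2024; Deleu et al., 2024). RTB (Venkatraman et al., 2024) has exponent one, and Deleu et al. (2025) showed that it equals Trust-PCL (Nachum et al., 2018) with no correction.

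The original Trust-PCL has both an entropy term and a KL term, and so interpolates between these two cases. One might expect a suitable correction to give all the exponents in between. We prove that no correction does so unless it makes exponentially many queries to the prior, even if the decision process is redesigned and training is perfect. More generally, for every positive continuous function of the marginals, we compute the smallest error that RTB can guarantee. We also compute the smallest error that KL-regularized RL can guarantee, and the two answers differ.

## 2 Background

A sequential generative model is a policy on a finite directed acyclic graph, with initial state $s_0$ and sink $\bot$. We write $\mathcal X$ for the outputs (the parents of $\bot$), $\mathcal T$ for the complete trajectories, and $T$ for their maximal length. The marginal of a policy is $\pi^\top(x)=\sum_{\tau\rightsquigarrow x}\pi(\tau)$, where the sum is over trajectories with output $x$.

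We are given $d$ priors $\pi_1,\dots,\pi_d$, positive on every edge. Fix a range $R>1$ and scales $p_1,\dots,p_d>0$. The priors are *admissible* if

$$u_a(x):=\pi_a^\top(x)/p_a\in[1,R]\qquad\text{for all } a \text{ and } x.$$

For a continuous function $g:[1,R]^d\to(0,\infty)$, an energy $\mathcal E$ and a temperature $\alpha>0$, the target is

$$P_g(x)\propto g(u(x))\exp(-\mathcal E(x)/\alpha).\tag{1}$$

Standard fine-tuning is the case $d=1$, $g(u)=u$.

### 2.1 Reductions to KL-regularized Reinforcement Learning

A *query* chooses any state $s$ and returns the distributions $\pi_a(\cdot\mid s)$ for all $a$. A *reduction with $q$ queries* has two parts.

- The first is a finite tree of histories, of arbitrary size. At a *decision node* the policy chooses a child. At a *chance node* the child is drawn from a fixed law. The leaves $\omega$ are called *episodes*.
- The second is a deterministic procedure. Given an episode, it makes at most $q$ adaptive queries and returns an output $x(\omega)\in\mathcal X$ and a weight $w(\omega)>0$.

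Both parts may depend on the graph and on $g,R,p,\alpha$. They do not depend on the energy, and they access the priors only through queries. Writing $\pi(\omega)$ for the product of the action probabilities along $\omega$, the objective is

$$J(\pi)=\mathbb E_\pi\big[\log w(\omega)-\mathcal E(x(\omega))/\alpha-\log\pi(\omega)\big].\tag{2}$$

Up to the factor $\alpha$, this is KL-regularized RL with an arbitrary anchor policy $\pi_{\rm anc}$ and return $c(\omega)-\mathcal E(x(\omega))$. Here $c$ is the reward correction and $w=\pi_{\rm anc}\,e^{c/\alpha}$.

The maximizer of (2) is given by the usual soft Bellman recursion. A leaf has value $\log w(\omega)-\mathcal E(x(\omega))/\alpha$. A chance node takes the mean of its children's values, and a decision node takes their log-sum-exp. The optimal policy is the softmax of these values. We write $Q$ for the law of its output. The *error* of the reduction is the supremum of $\mathrm{TV}(Q,P_g)$ over admissible priors and energies.

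### 2.2 Relative Trajectory Balance and Trust-PCL

The RTB loss is the mean square, under a behavior policy with full support, of the residual

$$\Delta(\omega)=\log\frac{w(\omega)}{Z\,\pi(\omega)}-\frac{\mathcal E(x(\omega))}{\alpha},$$

where $Z>0$ is a learned scalar. By Deleu et al. (2025, Proposition 1), $\alpha\Delta$ is the Trust-PCL residual of a complete episode.

Call a reduction *deterministic* if it has no chance nodes. In that case, the policy with zero loss is the maximizer of (2), and

$$Q(x)\propto e^{-\mathcal E(x)/\alpha}\sum_{\omega:\,x(\omega)=x}w(\omega).\tag{3}$$

Chance nodes do not enlarge the set of laws obtained at zero loss. Indeed, if $\Delta\equiv0$, then (3) holds with $w(\omega)$ multiplied by the chance probabilities along $\omega$, and this is again a deterministic reduction with $q$ queries. Deterministic reductions therefore describe what can be sampled by driving the RTB loss to zero.

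## 3 Separation between RTB and KL-regularized RL

Let $\mathsf{Poly}$ be the set of nonzero polynomials in $d$ variables with nonnegative coefficients. Let $\mathsf{Mon}$ be the set of positive continuous functions on $[1,R]^d$ that are nondecreasing in each coordinate. For either class $\mathcal F$, define

$$D(g,\mathcal F)=\inf_{f\in\mathcal F}\frac{\max(f/g)}{\min(f/g)},\qquad \Phi(D)=\frac{\sqrt D-1}{\sqrt D+1},$$

with extrema taken over $[1,R]^d$.

The lower bounds use the latent-variable graph $\mathcal G_n$. Its trajectories are $s_0\to y\to x\to\bot$, with $n^2$ latents $y$ and $n$ outputs $x$. The *minimax error* of a class of reductions is the infimum of their errors on $\mathcal G_n$, for the worst choice of scales $p$. Throughout, $d$, $R$ and $g$ are fixed and $n\to\infty$.

**Proposition 1 (Minimax error of RTB).** *If $q\to\infty$ and $q=o(n)$, the minimax error of deterministic reductions with $q$ queries converges to*

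$$\Phi\big(D(g,\mathsf{Poly})\big).$$

*The lower bound holds already for $\mathcal E=0$. If instead $q/n\to\infty$, the minimax error converges to zero.*

The threshold $n$ is exponential in the size of a state. When $n$ is a power of two, generating $y$ and $x$ bit by bit gives a graph with at most two actions per state and horizon $O(\log n)$. A query to this graph can be answered with one query to $\mathcal G_n$, so the lower bound is also exponential in the horizon.

Call a reduction *$B$-bounded* if $|\log w|\le B$ for all admissible priors whose transition probabilities are at least $n^{-2}$.

**Proposition 2 (Minimax error of KL-regularized RL).** *Suppose that $q\to\infty$, $B/\log n\to\infty$ and $qB=o(n/\log n)$. The minimax error of $B$-bounded reductions with $q$ queries, with chance nodes allowed, converges to $\Phi(D(g,\mathsf{Mon}))$. Moreover,*

$$D(g,\mathsf{Mon})=\max_{u\le v}\frac{g(u)}{g(v)},$$

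*where $u\le v$ is understood coordinatewise.*

The two limiting errors can be approached on every graph with $O(T)$ queries, where the constant depends on $g$ and the accuracy (Appendix A). The lower bounds are proved in Appendices B–D.

These results differ from lower bounds on the cost of sampling, such as the one for integer powers in arXiv:2612.47133. We grant the optimal policy for free, and show that it has the wrong marginal. The closest earlier work is that of Jacob and Thiery (2015), on nonnegative unbiased estimation of $f(\lambda)$ from nonnegative unbiased estimates of $\lambda$. They show that $f$ must be nondecreasing and that power series with nonnegative coefficients suffice. They conjecture that no other function is possible. That conjecture allows unboundedly many samples, and we do not address it.

Nonnegative polynomials also arise in query and counting complexity (Göös et al., 2016; Ikenmeyer and Pak, 2022). Averaging the weights over a random input, as is usual in such arguments, does not suffice here. The normalizer in (3) depends on the priors, and an average of weights can be dominated by rare priors. We use a coupling that keeps the normalizer nearly fixed.

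### 3.1 Consequences for tempering and guidance

For products of powers, both errors have a closed form. Define $\kappa(\gamma)=1$ for $\gamma\in\{0,1,2,\dots\}$ and $\kappa(\gamma)=R^{-\gamma}$ for $\gamma<0$. If $\gamma>0$ has fractional part $\theta\in(0,1)$, define

$$\kappa(\gamma)=\frac{\theta^\theta(1-\theta)^{1-\theta}(R-1)}{(R^\theta-1)^\theta\,(R-R^\theta)^{1-\theta}}.$$

**Proposition 3 (Powers of the marginals).** *For $g(u)=\prod_a u_a^{\gamma_a}$,*

$$D(g,\mathsf{Poly})=\prod_a\kappa(\gamma_a),\qquad D(g,\mathsf{Mon})=\prod_{a:\,\gamma_a<0}R^{-\gamma_a}.$$

*If every $\gamma_a\ge0$, then on any graph there is a reduction with error exactly zero that uses $O(T)$ queries and one coin flip per noninteger exponent.*

For $\gamma\ge0$, the error of RTB is therefore periodic in the exponent. For a noninteger exponent it tends to one as $R\to\infty$, since $\kappa(\gamma)$ is of order $R^{\theta(1-\theta)}$. At half-integers, $\kappa(\gamma)=\cosh(\frac14\log R)$. The table gives the limiting errors when log-marginals vary by at most 20 nats.

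| Target | $g(u)$ | RTB / Trust-PCL | RL with chance nodes |
|---|---|---|---|
| Tilting, integer powers, products | $u,\ u^2,\ u_1u_2$ | 0 | 0 |
| Mild flattening | $u^{0.9}$ | 0.36 | 0 |
| Half-integer powers | $u^{1/2},\ u^{3/2}$ | 0.79 | 0 |
| Geometric mean | $\sqrt{u_1u_2}$ | 0.97 | 0 |
| Guidance | $u_1^2/u_2$ | 0.9999 | 0.9999 |

The gap between the columns has a short explanation. After generating $x$, let the policy produce $K$ further trajectories with output $x$, each weighted by its prior probability. This stage has soft value $K\log\pi^\top(x)$. If the policy chooses $K$, these values combine into the logarithm of a polynomial in $\pi^\top(x)$. If the environment chooses $K$, they combine into $\mathbb E[K]\log\pi^\top(x)$. This is the familiar contrast between optimistic and averaged backups in control as inference (Levine, 2018). Proposition 1 shows that no deterministic construction within the query budget improves on the first option.

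## 4 Conclusion

The equivalence between RTB and Trust-PCL handles an intractable marginal because that marginal appears with an integer exponent. We identified the functions of the marginals that reward corrections can reach, and the exact error for all others. Stochastic transitions enlarge the reachable class from limits of nonnegative polynomials to all nondecreasing functions.

Our results concern the optimum of a fixed objective with black-box priors, and do not measure the cost of training. They cover a correction that is learned within the query budget and then frozen, since its queries can be charged to every episode. They do not cover a correction optimized jointly with the policy, or a prior whose exact backward process is supplied. Proposition 2 also uses the bound on the rewards, and the fact that the correction does not depend on the energy. A method that goes beyond our bounds must give up one of these restrictions or exploit further structure in the prior.

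# Appendix

## A Reductions that attain the bounds

We first convert a bound on density ratios into a bound in total variation. The following fact is standard:

$$Q\propto\phi P,\quad \max\phi/\min\phi\le D\quad\Longrightarrow\quad\mathrm{TV}(Q,P)\le\Phi(D).\tag{4}$$

To see it, let $P(A)=t\in(0,1)$. Then $Q(A)\ge t/(t+D(1-t))$, and the Cauchy–Schwarz inequality gives

$$P(A)-Q(A)\le\frac{D-1}{1/(1-t)+D/t}\le\frac{D-1}{(1+\sqrt D)^2}=\Phi(D).$$

All our constructions start in the same way. The policy generates a trajectory $\tau_0\rightsquigarrow x$, which fixes the output. This contributes the factor $P_B(\tau_0\mid x)$ to the weight, where $P_B$ is the uniform backward policy. These factors sum to one for each $x$, as in the usual GFlowNet correction. Hence, if the rest of the episode has soft value $v(x)$, excluding this factor and the energy, then

$$Q(x)\propto\exp\big(v(x)-\mathcal E(x)/\alpha\big).$$

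Further trajectories with output $x$ are generated by walking backward from $x$. They can be omitted at sampling time.

**Polynomials.** Let $f(u)=\sum_k c_k\prod_a u_a^{k_a}$ belong to $\mathsf{Poly}$. The policy chooses a multi-index $k$ with $c_k>0$, contributing the factor $c_k$. For each $a$, it then chooses $k_a$ trajectories with output $x$, each contributing $\pi_a(\tau)/p_a$. This replication of latent variables follows Doucet et al. (2002). Summing the weights gives $v(x)=\log f(u(x))$. By (4), the error can be made arbitrarily close to $\Phi(D(g,\mathsf{Poly}))$, or smaller, with $O(T)$ queries.

**Nonnegative powers.** Let chance nodes draw $k_a\in\{\lfloor\gamma_a\rfloor,\lceil\gamma_a\rceil\}$ with mean $\gamma_a$, and let the policy choose the trajectories as above. Then

$$v(x)=\mathbb E\sum_a k_a\log u_a(x)=\sum_a\gamma_a\log u_a(x),$$

so $Q=P_g$. This proves the last claim of Proposition 3.

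**Nondecreasing functions.** We adapt the set-size protocol of Goldwasser and Sipser (1986). Let $f\in\mathsf{Mon}$, and extend it to $[0,\infty)^d$ by clipping each coordinate to $[1,R]$. Fix a positive integer $N$ and put

$$K=\lceil NR\rceil,\qquad\eta=(1+NdK\log|\mathcal T|)^{-1}.$$

With probability $1-\eta$, the episode ends once $x$ is generated. Otherwise, a chance node draws offsets $(\xi_\tau)_{\tau\in\mathcal T}$, uniform on $\{l/|\mathcal T|:0\le l<|\mathcal T|\}$ and pairwise independent. For each $a$, the policy then lists $K$ trajectories with output $x$, possibly with repetitions. The weight is multiplied by $f(\hat u)^{1/\eta}$, where

$$\hat u_a=\frac1N\sum_{\text{distinct }\tau\text{ in list }a}\big\lfloor N\pi_a(\tau)/p_a+\xi_\tau\big\rfloor.$$

Let $\tilde u_a$ be the same expression summed over all $\tau\rightsquigarrow x$. Always $\hat u_a\le\tilde u_a$. Every nonzero summand is at least one, so some list achieves $\min(\hat u_a,R)=\min(\tilde u_a,R)$. Since $f$ is nondecreasing, the largest attainable value of $f(\hat u)$ is $f(\tilde u)$. There are at most $|\mathcal T|^{dK}$ choices of lists, and therefore

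$$0\le v(x)-\mathbb E\log f(\tilde u)\le\eta\,dK\log|\mathcal T|\le1/N.$$

For $z\ge0$, the variable $\lfloor z+\xi_\tau\rfloor$ has mean within $1/|\mathcal T|$ of $z$ and variance at most $z$. Thus

$$\mathbb E(\tilde u_a-u_a(x))^2\le R/N+1/N^2.$$

As $\log f$ is bounded and uniformly continuous, $v(x)-\log f(u(x))\to0$ as $N\to\infty$, uniformly over graphs, admissible priors and outputs. For fixed $f$ and $N$, the reduction makes $O(T)$ queries and is $O(\log n)$-bounded on $\mathcal G_n$. With (4), this proves the upper bound in Proposition 2.

**Many queries.** On $\mathcal G_n$, let the policy choose $N=\lfloor q/(3d)\rfloor$ trajectories for each prior, with arbitrary outputs. Let $\hat u_a$ be the fraction of those for prior $a$ that have output $x$, divided by $p_a$. Multiply the weight by the prior probabilities of all these trajectories and by $g(\hat u)$, again with clipping. Then $e^{v(x)}=\mathbb E\,g(\hat u)$ under independent sampling from the priors.

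Admissibility implies $p_a\ge1/(Rn)$. Hence $\hat u_a$ has mean $u_a(x)$ and variance at most $R^2n/N$. If $q/n\to\infty$, then $e^{v(x)}/g(u(x))\to1$ uniformly, which proves the last claim of Proposition 1.

## B A family of hard priors

Fix a finite set of *types* $j$, with levels $u^j\in[1,R]^d$ and proportions $\mu_j>0$ that sum to one. Different types may share a level. Choose integers $n_j$ with $\sum_jn_j=n$ and $n_j/n\to\mu_j$, and set

$$\ell_a=\Big\lfloor n^2\Big/\sum_jn_ju_a^j\Big\rfloor,\qquad m_a^j=\lfloor\ell_au_a^j\rfloor.$$

Then $\ell_a=\Theta(n)$ and $0\le n^2-\sum_jn_jm_a^j=O(n)$. For each $a$, fix a set $\mathcal Y_a$ of $\sum_jn_jm_a^j$ latents.

A *configuration* $H$ assigns type $j$ to $n_j$ of the outputs, for each $j$. It also specifies maps $h_a:\mathcal Y_a\to\mathcal X$ under which every output of type $j$ has exactly $m_a^j$ preimages.

The prior $\pi_a$ of a configuration first draws $y$ uniformly. If $y\in\mathcal Y_a$, it moves to $h_a(y)$ with probability $1-1/n$. In all remaining cases it draws $x$ uniformly. Every transition probability is at least $n^{-2}$. A query at a latent $y$ reveals only the values $h_a(y)$, and other queries reveal nothing about $H$.

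An output of type $j$ has marginal $\beta m_a^j+b_a$, where

$$\beta=(1-1/n)/n^2,\qquad b_a=(1-\beta|\mathcal Y_a|)/n=O(n^{-2}).$$

Take $p_a=\beta\ell_a+b_a$, which does not depend on $H$. Since $\ell_a\le m_a^j\le R\ell_a$, the priors are admissible. Moreover, $u(x)\to u^j$ for outputs of type $j$.

**The exchange coupling.** Let $i\ne j$ be types with $u^j\le u^i$. Draw $H$ uniformly, then a uniform output $X$ of type $i$ and an independent uniform output $X'$ of type $j$. Independently for each $a$, draw a uniform subset $S_a\subseteq h_a^{-1}(X)$ of size $m_a^i-m_a^j$. Form $H'$ by redirecting $S_a$ to $X'$ in each map $h_a$, and exchanging the types of $X$ and $X'$.

An episode *survives* if its procedure, run under $H$, queries no element of $\bigcup_aS_a$. The runs under $H$ and $H'$ agree until such a query is made. Survival can therefore be checked under either configuration, and a surviving episode has the same output and weight under both.

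**Lemma 1.** *Let $\delta=dq/n_i$.*

1. *$H'$ is uniform. Given $H'$, the output $X$ is uniform of type $j$.*
2. *A fixed episode fails to survive with probability at most $\delta$. This holds conditionally on $H$, and also conditionally on $(H',X)$.*
3. *Let $k_a(\omega)$ be the number of distinct elements of $h_a^{-1}(X)$ queried for $\omega$ under $H$. Given $(H,X)$, the episode survives with probability $\prod_a(u_a^j/u_a^i)^{k_a(\omega)}+o(1)$, uniformly in $\omega$, $H$ and $X$.*

*Proof.* All outcomes $(H,X,X',(S_a))$ are equally likely, and the map

$$(H,X,X',(S_a))\mapsto(H',X',X,(S_a))$$

is an involution of the set of outcomes. This proves the first claim. It also shows that, given $(H',X)$, the output $X'$ is uniform among the $n_i$ outputs of type $i$ in $H'$.

If $y\in S_a$, then $X=h_a(y)$ and $X'=h'_a(y)$. For fixed $y$ and $a$, the first equality has probability at most $1/n_i$ given $H$. The second has probability at most $1/n_i$ given $(H',X)$. A union bound over the $q$ queries and the $d$ priors proves the second claim.

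Given $(H,X)$, the survival probability is

$$\prod_a\ \prod_{l=0}^{k_a(\omega)-1}\frac{(m_a^j-l)_+}{m_a^i-l}.$$

If $u_a^j=u_a^i$, the inner product is one. Otherwise, it converges to $(u_a^j/u_a^i)^{k_a}$ for each fixed $k_a$. For large $n$, both quantities are at most $\vartheta^{k_a}$ for a constant $\vartheta<1$, so the convergence is uniform in $k_a$. ∎

## C Lower bound for Relative Trajectory Balance

We may assume that $D(g,\mathsf{Poly})>1$. Fix $1<D<D(g,\mathsf{Poly})$. We first choose the levels by duality.

**Lemma 2.** *There are finitely supported probability measures $\lambda^+,\lambda^-$ on $[1,R]^d$ such that*

$$\mathbb E_{\lambda^+}[f/g]\ge D\,\mathbb E_{\lambda^-}[f/g]\qquad\text{for every }f\in\mathsf{Poly}.$$

*Proof.* Choose $D<D'<D(g,\mathsf{Poly})$. In $C([1,R]^d)$, the convex cone $\{f/g:f\in\mathsf{Poly}\}$ is disjoint from the open convex set $\{\phi:1<\phi<D'\}$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\sigma$ whose integral is nonnegative on the cone and nonpositive on the open set.

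Write $\sigma=\sigma^+-\sigma^-$ for its Jordan decomposition. Taking the supremum over the open set gives $D'\|\sigma^+\|\le\|\sigma^-\|$, so $\sigma^-\ne0$. Taking $f=1$ then shows that $\sigma^+\ne0$. The normalized measures satisfy the claimed inequality with $D'$ in place of $D$.

Now round every coordinate up to a finite grid under the first measure, and down under the second. Every $f\in\mathsf{Poly}$ is nondecreasing, and $\log g$ is uniformly continuous. For a fine enough grid, the inequality therefore holds with $D$, simultaneously for all $f$. ∎

**Choice of types.** Let $J^+$ and $J^-$ be disjoint index sets for the supports of $\lambda^+$ and $\lambda^-$. Add a type $0$ with level $(R,\dots,R)$. Fix $\varepsilon\in(0,1)$, put $t=\sqrt D/(1+\sqrt D)$, and define

$$\nu_0=\varepsilon,\qquad\nu_j=(1-\varepsilon)\,t\,\lambda_j^-\ \ (j\in J^-),\qquad\nu_j=(1-\varepsilon)(1-t)\lambda_j^+\ \ (j\in J^+).$$

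Use the priors of Appendix B with $\mu_j\propto\nu_j/g(u^j)$, and take $\mathcal E=0$. For an output of type $j$, we have $nP_g(x)\to c_j:=\nu_j/\mu_j$.

Fix any sequence of deterministic reductions with $q=o(n)$. Let $Z_H$ be the total weight of all episodes under $H$, and let $Q_H$ be the law (3). Write $\bar Q_j=nQ_H(X)$ for a uniform $H$ and a uniform output $X$ of type $j$. Then

$$\sum_j\frac{n_j}n\,\mathbb E\bar Q_j=1.\tag{5}$$

In particular, each $\mathbb E\bar Q_j$ is bounded.

**Lemma 3.** *Fix $M>0$. There are polynomials $f_n$ with nonnegative coefficients such that, for every type $j$,*

$$f_n(u^j)\le\mathbb E\bar Q_j+o(1),\tag{6}$$

$$\mathbb E\min(\bar Q_j,c_j)\le f_n(u^j)+\frac{c_j}{M\mu_0}+o(1).\tag{7}$$

*Proof.* Draw a uniform $H$ and a uniform $X$ of type $0$. Let $I=\mathbf 1\{nQ_H(X)\le M\}$ and define

$$f_n(u)=\mathbb E\left[I\,\frac n{Z_H}\sum_{\omega:\,x_H(\omega)=X}w_H(\omega)\prod_a(u_a/R)^{k_a(\omega)}\right].$$

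This polynomial does not depend on $j$. By (5) and Markov's inequality, $\Pr(I=0)\le1/(M\mu_0)+o(1)$.

For $j\ne0$, apply the exchange coupling with $i=0$, so that $\delta\to0$. By Lemma 1(1), we may realize $\bar Q_j$ as $nQ_{H'}(X)$. Let $Z^\circ$ be the total weight of the surviving episodes, and let $W^\circ$ be the weight of those with output $X$. Lemma 1(2) gives

$$\mathbb E\Big[1-\frac{Z^\circ}{Z_H}\Big]\le\delta,\qquad\mathbb E\Big[1-\frac{Z^\circ}{Z_{H'}}\Big]\le\delta,\qquad\mathbb E\Big[\bar Q_j-\frac{nW^\circ}{Z_{H'}}\Big]\le\delta\,\mathbb E\bar Q_j.$$

The first bound conditions on $H$, and the other two condition on $(H',X)$. All three integrands are nonnegative. The first two bounds thus imply that $Z_{H'}/Z_H\to1$ in probability.

Put $F=nW^\circ/Z_H$. Since $\bar Q_j$ is bounded in probability, the third bound implies that $F-\bar Q_j\to0$ in probability. Also $F\le nQ_H(X)$, so $IF\le M$. Lemma 1(3), together with $I\,nQ_H(X)\le M$, gives

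$$\mathbb E[IF]=f_n(u^j)+o(1).$$

For $j=0$, these three properties of $F$ hold with $F=\bar Q_0=nQ_H(X)$.

Finally, the following inequalities hold pointwise:

$$IF\le\bar Q_j+\min(M,|F-\bar Q_j|),$$

$$\min(\bar Q_j,c_j)\le IF+c_j(1-I)+\min(c_j,|F-\bar Q_j|).$$

The last term of each is bounded and tends to zero in probability. Taking expectations proves (6) and (7). ∎

**Proof of the lower bound in Proposition 1.** Put $z^\pm=\sum_{j\in J^\pm}\mu_jf_n(u^j)$. By (5) and (6), $z^++z^-\le1+o(1)$. By Lemma 2 and the choice of $\mu$,

$$z^+\ge\frac{(1-t)D}t\,z^-=\sqrt D\,z^-,$$

which also holds if $f_n=0$. Hence $z^-\le1/(1+\sqrt D)+o(1)$.

We now bound the overlap between $Q_H$ and the target. Use (7) for $j\in J^-$, and $\min(\bar Q_j,c_j)\le c_j$ for the other types:

$$\begin{aligned}1-\mathbb E\,\mathrm{TV}(Q_H,P_g)&=\sum_j\mu_j\,\mathbb E\min(\bar Q_j,c_j)+o(1)\\&\le z^-+\frac1{M\mu_0}+(1-t)+\varepsilon+o(1)\\&\le\frac2{1+\sqrt D}+\frac1{M\mu_0}+\varepsilon+o(1).\end{aligned}$$

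Some configuration has error at least the average. Let $n\to\infty$, then $M\to\infty$, then $\varepsilon\to0$, and finally $D\uparrow D(g,\mathsf{Poly})$. The lower limit of the minimax error is at least $\Phi(D(g,\mathsf{Poly}))$. ∎

## D Lower bound for KL-regularized RL

Let $D=\max_{u\le v}g(u)/g(v)$. For $f\in\mathsf{Mon}$ and $u\le v$, we have

$$\frac{(f/g)(v)}{(f/g)(u)}\ge\frac{g(u)}{g(v)},$$

so $D(g,\mathsf{Mon})\ge D$. Conversely, $f(v)=\max_{u\le v}g(u)$ belongs to $\mathsf{Mon}$ and satisfies $1\le f/g\le D$. Thus $D(g,\mathsf{Mon})=D$.

Assume that $D>1$, and put $t=\sqrt D/(1+\sqrt D)$. Use the priors of Appendix B with two types $i,j$ such that

$$u^j\le u^i,\qquad g(u^j)=D\,g(u^i),\qquad\mu_i=t,\qquad\mu_j=1-t.$$

**A random energy.** Let $L=\log n$ and $\rho=L^2/n$, and write $r_x=-\mathcal E(x)/\alpha$. Declare each output *active* with probability $\rho$. Draw $r_x$ uniformly from $[0,L]$ for active outputs, and set $r_x=0$ for the others. These choices are independent of each other and of the exchange coupling. Let $A$ be the set of active outputs of type $j$.

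For either type $k$, the sum of $e^{r_x}$ over its active outputs has mean $(\mu_k+o(1))nL$ and variance at most $n^2L/2$. The inactive outputs contribute at most $n=o(nL)$. By Chebyshev's inequality and bounded convergence,

$$\mathbb E\,P_g(A)\to\frac{(1-t)D}{(1-t)D+t}=t.\tag{8}$$

We will show that the optimal policy gives $A$ expected mass at most $1-t+o(1)$.

**From probabilities to values.** Fix a sequence of reductions as in Proposition 2. Let $V(H,r)$ be the maximum of (2), and let $Q_{H,r}$ be the optimal output law. Differentiating the soft Bellman recursion gives

$$\partial V(H,r)/\partial r_x=Q_{H,r}(x).$$

We integrate this identity, as in the envelope argument of Myerson (1981).

For either type $k$, define $\zeta_k$ so that $n_k\zeta_k$ is the expected mass of the active outputs of that type under $Q_{H,r}$. In the exchange coupling, write $r^{[s]}$ for $r$ with coordinate $X$ replaced by $s$. The output $X$ is uniform of type $i$ in $H$, and uniform of type $j$ in $H'$. Hence

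$$\zeta_i=\frac\rho L\,\mathbb E\big[V(H,r^{[L]})-V(H,r^{[0]})\big],\qquad\zeta_j=\frac\rho L\,\mathbb E\big[V(H',r^{[L]})-V(H',r^{[0]})\big].\tag{9}$$

**Comparison at $s=L$.** Condition on $(H',X,r)$, and evaluate the optimal policy for $(H',r^{[L]})$ under the configuration $H$. The tree and its chance laws are fixed, so the law of the episode and the term $\log\pi(\omega)$ do not change. The payoff $\log w(\omega)+r^{[L]}_{x(\omega)}$ changes only if the episode fails to survive, and then by at most $2B+L$. By Lemma 1(2),

$$\mathbb E\big[V(H',r^{[L]})-V(H,r^{[L]})\big]\le(2B+L)\delta.\tag{10}$$

**Comparison at $s=0$.** Both $H$ and $H'$ are uniform and independent of $r$, so $\mathbb EV(H,r)=\mathbb EV(H',r)$. Replacing $r$ by $r^{[0]}$ lowers either value by an amount between $0$ and $L\,\mathbf 1\{X\text{ is active}\}$. Therefore

$$\mathbb E\big[V(H,r^{[0]})-V(H',r^{[0]})\big]\le L\rho.\tag{11}$$

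Combining (9)–(11) and using $n\rho/L=L$,

$$n(\zeta_j-\zeta_i)\le L(2B+L)\frac{dq}{n_i}+\frac{L^4}n=o(1).$$

Since $n_i\zeta_i+n_j\zeta_j\le1$, it follows that $n\zeta_j\le1+o(1)$. Thus

$$\mathbb E\,Q_{H,r}(A)=n_j\zeta_j\le1-t+o(1).$$

Together with (8), this gives an expected total variation of at least $2t-1-o(1)=\Phi(D)-o(1)$. Some configuration and energy attain this bound, which completes the proof of Proposition 2. ∎

## E Closed form for powers

The formula for $D(g,\mathsf{Mon})$ follows directly from Proposition 2. For $\mathsf{Poly}$, we begin with $d=1$. In each case we give a polynomial that attains $\kappa(\gamma)$, and a point $u_*$, independent of $f$, such that

$$\max\{(f/g)(1),(f/g)(R)\}\ge\kappa(\gamma)\,(f/g)(u_*)\qquad\text{for all }f\in\mathsf{Poly}.\tag{12}$$

If $\gamma$ is a nonnegative integer, take the polynomial $u^\gamma$ and $u_*=1$. If $\gamma<0$, take the constant polynomial and $u_*=1$. In the latter case, (12) follows from $f(R)\ge f(1)$.

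Now let $\gamma=k+\theta$, with $k$ a nonnegative integer and $0<\theta<1$. The chord of $u^\theta$ over $[1,R]$ is

$$\chi(u)=\chi_0+\chi_1u,\qquad\chi_0=\frac{R-R^\theta}{R-1}>0,\qquad\chi_1=\frac{R^\theta-1}{R-1}>0.$$

The ratio $\chi(u)/u^\theta$ equals one at both endpoints and is strictly convex in $\log u$. Its maximum on $[1,R]$ is therefore one, and its minimum over $(0,\infty)$ is attained at some $u_*\in(1,R)$. By the weighted AM–GM inequality, this minimum is

$$\Big(\frac{\chi_0}{1-\theta}\Big)^{1-\theta}\Big(\frac{\chi_1}\theta\Big)^\theta=\frac1{\kappa(\gamma)}.$$

The polynomial $u^k\chi(u)$ thus attains $\kappa(\gamma)$.

To prove (12), note that every integer power of $u$, positive or negative, is convex on $(0,\infty)$. Hence $f(u)/u^k$ is convex for every $f\in\mathsf{Poly}$. Write $u_*=(1-s)+sR$ and $\phi=f/g$. Convexity gives

$$u_*^\theta\,\phi(u_*)\le(1-s)\phi(1)+sR^\theta\phi(R)\le\chi(u_*)\max\{\phi(1),\phi(R)\},$$

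which is (12).

For general $d$, the product of the univariate polynomials attains $\prod_a\kappa(\gamma_a)$. Conversely, let $f\in\mathsf{Poly}$, and start at the point whose $a$-th coordinate is the $u_*$ associated with $\gamma_a$. With the other coordinates fixed, $f$ is a univariate polynomial with nonnegative coefficients. By (12), coordinate $a$ can be moved to an endpoint so that $f/g$ is multiplied by at least $\kappa(\gamma_a)$. Doing this for each coordinate in turn gives

$$\frac{\max(f/g)}{\min(f/g)}\ge\prod_a\kappa(\gamma_a),$$

which completes the proof of Proposition 3. ∎
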